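# Error amplification in the Prony system with near-colliding nodes: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d$ point masses form a cluster of size $h$, and let their first $2d$ moments be known up to an error $\epsilon$ of order at most $h^{2d-1}$. Akinshin, Goldman and Yomdin showed that every signal compatible with the data lies within $O(\epsilon h^{-q})$ of the $q$-th Prony variety. They also showed that the worst case errors in the amplitudes and in the nodes have exact orders $\epsilon h^{-2d+1}$ and $\epsilon h^{-2d+2}$.

We give a short proof of these theorems, with constants at least as good as the original ones. A sign change solves the perturbed Prony system, and two exact difference formulas give both the upper and the lower bounds. No inverse function theorem and no estimate of an inverse matrix is needed.

## 1. Introduction

A combination of $d$ point masses is determined by its first $2d$ moments, and recovering it means solving the classical Prony system. When the masses crowd together, small errors in the moments become large errors in the solution. This is the basic difficulty of super-resolution.

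Akinshin, Goldman and Yomdin [1] determined the size of these errors and the directions in which they spread. Our purpose is to prove their main theorems directly. Besides polynomial interpolation and elementary linear algebra, we use only the intermediate value and mean value theorems.

### 1.1. Setting of the problem

Fix $d\ge2$ and put $n=2d-1$. A *signal* is a measure $F=\sum_{j=1}^d a_j\delta_{X_j}$ with real nonzero amplitudes $a_j$ and real nodes $X_1<\dots<X_d$. We write $F=(a,X)$ and denote the set of signals by $\mathcal P_d\subset\mathbb R^{2d}$. All vectors carry the maximum norm $\|\cdot\|$.

The moments of $F$ are $m_k(F)=\sum_j a_jX_j^k$. Its *error set* and its *Prony varieties* (of which only the part in $\mathcal P_d$ is needed) are
$$E_\epsilon(F)=\{F'\in\mathcal P_d:\ |m_k(F')-m_k(F)|\le\epsilon,\ 0\le k\le n\},$$
$$S_q(F)=\{F'\in\mathcal P_d:\ m_k(F')=m_k(F),\ 0\le k\le q\},\qquad q=0,\dots,n.$$

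**Definition 1.1.** Put $h=(X_d-X_1)/2$ and $\kappa=(X_1+X_d)/2$, and let $\eta,m,M>0$. The signal $F$ forms an *$(h,\kappa,\eta,m,M)$-regular cluster* if $h\le\frac12$, all gaps $X_{j+1}-X_j$ are at least $\eta h$, and $m\le|a_j|\le M$ for all $j$.

Such a signal $F$ is fixed throughout the paper.

### 1.2. Normalization

Let $\Psi$ be the bijection of $\mathcal P_d$ which keeps the amplitudes and applies $t\mapsto(t-\kappa)/h$ to the nodes. The *model signal* $G=\Psi(F)=(a,x)$ has nodes in $[-1,1]$ with gaps at least $\eta$. In particular $\eta\le2/(d-1)$. Put
$$\bar E_\epsilon(F)=\Psi(E_\epsilon(F)),\qquad h'=\frac h{1+|\kappa|},\qquad \epsilon'=\frac{\epsilon}{(1+|\kappa|)^n}.$$

### 1.3. Sketch of the main results

For $\epsilon$ of order at most $h^n$ we prove the following.

1. The set $\bar E_\epsilon(F)$ lies between two boxes in the moment coordinates, and within distance $O(\epsilon h^{-q})$ of $S_q(G)$. This is Theorem 4.1, which contains Theorems 5.1 and 5.2 of [1].
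2. The worst case error has order $\epsilon h^{-n}$ for the amplitudes and $\epsilon h^{-n+1}$ for the nodes. These are Theorems 5.1 and 5.2, which contain Theorems 6.1 and 6.2 of [1].
3. The worst case error in reconstructing $S_q(G)$ has order $\epsilon h^{-q}$. This is Theorem 5.3, which contains Theorem 6.4 of [1].

### 1.4. Organization of the text

Section 2 describes earlier work. Section 3 inverts the Prony mapping near $G$. Sections 4 and 5 deduce the results above. The appendix compares our constants with those of [1], and no proof depends on it.

## 2. Related work and discussion

### 2.1. Earlier proofs

The proof in [1], also surveyed in [5], bounds the inverse Jacobian of the Prony mapping by Gautschi's estimate for confluent Vandermonde matrices [3]. It then establishes a quantitative inverse function theorem, using Taylor remainders and invariance of domain. The lower bounds for the nodes and for the amplitudes require two further perturbation arguments with blocks of the Jacobian, and a second estimate from [3]. Section 3 and the proof of Theorem 5.2 below replace all of these steps.

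Later work treats more general configurations. Batenkov, Goldman and Yomdin [2] extend the inverse function method to Fourier data and to nodes outside the cluster. Katz, Diab and Batenkov [7] locate the complex roots of the perturbed Prony polynomial by determinant expansions and Rouché's theorem. A global description of the Prony varieties is given in [6]. We consider only real moments and one cluster, and do not revisit the corollaries in [1] on Fourier data or additional nodes.

### 2.2. Sources of the present argument

The closest work is that of Liu and Ammari [8, Theorem 2.1]. Their location-amplitude identities amount to testing the difference of two signals on a polynomial that vanishes at all but one node of each. The polynomial $w$ and the node formula (3.4) below are theirs, written for real moments.

Our amplitude formula (3.5) modifies their other identity by a linear factor, chosen by the mean value theorem. This isolates the change of one amplitude, and so yields the lower bound as well as the upper one. Such identities compare signals that are already given. The theorems of [1] also require real signals with prescribed moments, which Theorem 3.1 supplies.

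When the two signals coincide, our test polynomials become the fundamental Hermite polynomials, used by Gautschi to study the conditioning of Gaussian quadrature [4]. Interpolation is also used to compare moments in [11]. Finite difference identities and paths with fixed low moments are used for Bayes risk bounds in [10].

The construction of a signal from an orthogonal polynomial is the classical one of Prony [9] and of Gaussian quadrature. We carry it out in the Lagrange basis of the unperturbed nodes. There the system is almost diagonal, and the familiar sign argument for a secular equation locates the roots.

## 3. The Prony mapping and its inversion

### 3.1. The Prony mapping

For any $(b,y)\in\mathbb R^d\times\mathbb R^d$ let $PM(b,y)=\big(\sum_jb_jy_j^k\big)_{k=0}^n$, and put $\nu=PM(G)$. For $\mu=(\mu_0,\dots,\mu_n)$ and a polynomial $p=\sum_{k\le n}p_kt^k$ write
$$\langle\mu,p\rangle=\sum_k\mu_kp_k,\qquad\|p\|_1=\sum_k|p_k|.$$
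Then
$$\langle PM(b,y),p\rangle=\sum_jb_jp(y_j),\qquad|\langle\mu,p\rangle|\le\|\mu\|\,\|p\|_1,\qquad\|p\tilde p\|_1\le\|p\|_1\|\tilde p\|_1.$$

We use the constants
$$\Lambda=\frac{(2/\eta)^{d-1}}{\left(\lfloor\frac{d-1}2\rfloor!\right)^2},\qquad\beta=1+\frac{4(1+\ln d)}\eta,\qquad C=2\max(1,m^{-1})\,\beta\Lambda^2,$$
$$r=\frac\eta{12d},\qquad R=\frac{\min(r,m/2)}C.$$
From $\eta\le2/(d-1)$ we get $\beta\ge1+3(d-1)\ge2d$ and $r\le1/(6d)$, so that
$$mC\ge4d\Lambda^2,\qquad nr\le\tfrac13.\tag{3.1}$$
The intervals $I_j=[x_j-r,x_j+r]$ are disjoint, and
$$\prod_{i\ne j}|x_i-x_j|\ge\eta^{d-1}(j-1)!\,(d-j)!\ge\frac{2^{d-1}}\Lambda.\tag{3.2}$$

**Theorem 3.1.** *Each $\mu$ in the cube $Q_R=\{\mu:\|\mu-\nu\|\le R\}$ is the moment vector of exactly one signal $G_\mu\in\mathcal P_d$. The $j$-th node of $G_\mu$ lies in $I_j$, and*
$$\|G_\mu-G_{\mu'}\|\le C\|\mu-\mu'\|,\qquad\mu,\mu'\in Q_R.\tag{3.3}$$

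### 3.2. Two difference formulas

**Lemma 3.1.** *Let $b,c\in\mathbb R^d$, let $y_i,z_i\in I_i$ for all $i$, and put $D=PM(c,z)-PM(b,y)$. Fix $j$ and let*
$$w(t)=\prod_{i\ne j}(t-y_i)(t-z_i).$$
*Then, for some $\xi\in I_j$,*
$$b_j(z_j-y_j)=\langle D,A\rangle,\qquad A(t)=\frac{t-z_j}{w(y_j)}\,w(t),\tag{3.4}$$
$$c_j-b_j=\langle D,B\rangle,\qquad B(t)=\left(\frac1{w(y_j)}-\frac{w'(\xi)}{w(\xi)^2}(t-y_j)\right)w(t).\tag{3.5}$$
*Moreover $\|A\|_1\le mC/2$ and $\|B\|_1\le C$.*

*Proof.* Every multiple $p$ of $w$ of degree at most $n$ satisfies
$$\langle D,p\rangle=c_jp(z_j)-b_jp(y_j).$$
Since $A(z_j)=0$ and $A(y_j)=y_j-z_j$, we get (3.4). The polynomial $w$ has no zero in $I_j$, and the mean value theorem for $1/w$ gives a point $\xi$ between $y_j$ and $z_j$ for which $B(z_j)=1$. Also $B(y_j)=1$, so (3.5) follows.

For the norms, note that each factor $t-y_i$ or $t-z_i$ has norm at most $2+r$. Put $\lambda=(1-\frac1{4d})^{-1}$. Then $2+r\le2\lambda$, and $\lambda^n\le2$ by Bernoulli's inequality. For $s\in I_j$ and $u\in I_i$ with $i\ne j$,
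$$\frac{2+r}{|s-u|}\le\frac{2(1+\frac1{12d})}{(1-\frac1{6d})|x_i-x_j|}\le\frac{2\lambda}{|x_i-x_j|}.$$
Multiplying over the $n-1$ zeros $u$ of $w$ and using (3.2), we obtain
$$\frac{\|w\|_1}{|w(s)|}\le\lambda^{n-1}\Lambda^2.$$
In the sum $w'(s)/w(s)=\sum_u(s-u)^{-1}$, the zeros on the two sides of $s$ contribute with opposite signs. So it suffices to bound the contribution of one side, and
$$(2+r)\left|\frac{w'(s)}{w(s)}\right|\le\sum_{k=1}^{d-1}\frac{4\lambda}{k\eta}\le\lambda(\beta-1).$$
Hence $\|A\|_1\le2\lambda^n\Lambda^2\le4\Lambda^2\le mC/2$ by (3.1), and $\|B\|_1\le\lambda^n\beta\Lambda^2\le C$. ∎

### 3.3. Proof of Theorem 3.1

*Uniqueness.* The difference of two signals with equal moments is a measure on at most $2d$ points which annihilates all polynomials of degree at most $2d-1$. These polynomials take arbitrary values at those points, so the measure is zero.

*The nodes.* Let $P=\prod_i(t-x_i)$ and $P_j=P/(t-x_j)$. We look for a polynomial
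$$T=\gamma_0P+\sum_{i=1}^d\gamma_iP_i\qquad\text{with}\qquad\langle\mu,TP_j\rangle=0,\quad j=1,\dots,d.$$
These are $d$ homogeneous linear equations in $d+1$ unknowns, so they have a real solution $\gamma\ne0$. Put $\sigma=\sum_{i\ge1}|\gamma_i|$. Then
$$|a_j\gamma_j|\,P_j(x_j)^2=|\langle\nu,TP_j\rangle|=|\langle\nu-\mu,TP_j\rangle|\le R\,4^{d-1}(2|\gamma_0|+\sigma).$$
By (3.2) and (3.1),
$$|\gamma_j|\le\frac{R\Lambda^2}m(2|\gamma_0|+\sigma)\le\frac r{4d}(2|\gamma_0|+\sigma).$$
Summing over $j$ and using $r\le1$ gives $\sigma\le\frac23r|\gamma_0|$. Thus $\gamma_0\ne0$, and we may take $\gamma_0=1$. At both endpoints of $I_j$,
$$\frac{T(t)}{P(t)}=1+\sum_{i=1}^d\frac{\gamma_i}{t-x_i}\ge1-\frac\sigma r>0.$$
Since $P$ has opposite signs at these endpoints, so does $T$. Therefore $T=\prod_j(t-z_j)$ with $z_j\in I_j$.

*The amplitudes.* The $P_j$ span the polynomials of degree less than $d$, so $\mu$ annihilates all multiples of $T$ of degree at most $n$. Let $\ell_1,\dots,\ell_d$ be the Lagrange polynomials of the nodes $z_j$. If $\deg p\le n$, then $p-\sum_jp(z_j)\ell_j$ is such a multiple. Hence
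$$\langle\mu,p\rangle=\sum_jc_jp(z_j),\qquad c_j=\langle\mu,\ell_j\rangle,$$
that is, $\mu=PM(c,z)$. Lemma 3.1, applied to $(a,x)$ and $(c,z)$, gives $|c_j-a_j|\le CR\le m/2$. So $|c_j|\ge m/2$, and $G_\mu=(c,z)$ belongs to $\mathcal P_d$.

*The Lipschitz bound.* Apply Lemma 3.1 to $G_{\mu'}=(b,y)$ and $G_\mu=(c,z)$. Since $|b_j|\ge m/2$, both $|z_j-y_j|$ and $|c_j-b_j|$ are at most $C\|\mu-\mu'\|$. ∎

## 4. The geometry of the error set

For $\alpha>0$ let
$$\Pi_{\epsilon,\alpha}(G)=\{G'\in\mathcal P_d:\ |m_k(G')-m_k(G)|\le\epsilon\alpha^k,\ 0\le k\le n\}.$$
We abbreviate $\Pi=\Pi_{\epsilon,1/h'}(G)$ and $\Delta_q=C\epsilon\,(h')^{-q}$.

**Theorem 4.1.** *Let $F$ form an $(h,\kappa,\eta,m,M)$-regular cluster, with model signal $G$.*

1. *For every $\epsilon>0$,*
$$\Pi_{\epsilon',1/h}(G)\subset\bar E_\epsilon(F)\subset\Pi_{\epsilon,1/h'}(G).$$
*In particular, the three sets coincide if $\kappa=0$.*
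2. *For $0<\epsilon\le R(h')^n$ and $0\le q\le n$, every point of $\bar E_\epsilon(F)$ is within distance $\Delta_q$ of $S_q(G)\cap\Pi$.*

*Proof.* For $F'\in\mathcal P_d$ put $u=PM(F')-PM(F)$ and $v=PM(\Psi(F'))-PM(G)$. By the definition of $\Psi$,
$$v_k=h^{-k}\langle u,(t-\kappa)^k\rangle,\qquad u_k=\langle v,(\kappa+ht)^k\rangle.$$
If $\|u\|\le\epsilon$, the first formula gives $|v_k|\le\epsilon(h')^{-k}$. If $|v_l|\le\epsilon'h^{-l}$ for all $l$, the second gives $|u_k|\le\epsilon'(1+|\kappa|)^k\le\epsilon$. This proves statement 1.

Now let $\epsilon\le R(h')^n$. As $h'\le1$, the box of moment vectors that defines $\Pi$ lies in $Q_R$. Given $H,G'\in\Pi$, form a vector $\mu$ from the moments $m_0,\dots,m_q$ of $G'$ and the moments $m_{q+1},\dots,m_n$ of $H$. This vector lies in the same box, so Theorem 3.1 gives
$$G_\mu\in S_q(G')\cap\Pi,\qquad\|G_\mu-H\|\le C\max_{k\le q}|m_k(G')-m_k(H)|.\tag{4.1}$$
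Taking $G'=G$ and $H\in\bar E_\epsilon(F)$ proves statement 2. ∎

## 5. Worst case reconstruction errors

Let $\rho(F,\epsilon)$, $\rho_a(F,\epsilon)$ and $\rho_x(F,\epsilon)$ be the suprema of $\|F'-F\|$, $\|a'-a\|$ and $\|X'-X\|$, respectively, over $F'=(a',X')\in E_\epsilon(F)$. The map $\Psi^{-1}$ preserves amplitude errors and multiplies node errors by $h\le1$. Below, $e_0,\dots,e_n$ is the standard basis of the moment space.

**Theorem 5.1 (Upper bounds).** *For $0<\epsilon\le R(h')^n$,*
$$\rho(F,\epsilon),\ \rho_a(F,\epsilon)\le C\left(\frac{1+|\kappa|}h\right)^n\epsilon,\qquad\rho_x(F,\epsilon)\le C\left(\frac{1+|\kappa|}h\right)^nh\,\epsilon.$$

*Proof.* Take $q=n$ in Theorem 4.1, and note that $S_n(G)=\{G\}$. ∎

**Theorem 5.2 (Lower bounds).** *For $0<\epsilon\le Rh^n$,*
$$\rho(F,\epsilon),\ \rho_a(F,\epsilon)\ge\frac{d-1}{2^n}\cdot\frac\epsilon{((1+|\kappa|)h)^n},\qquad\rho_x(F,\epsilon)\ge\frac1{2^nM}\cdot\frac{h\,\epsilon}{((1+|\kappa|)h)^n}.$$

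*Proof.* As in [1], we change only the last moment. Put $\tau=\epsilon'h^{-n}\le R$. The signal $(c,z)=G_{\nu+\tau e_n}$ lies in $\Pi_{\epsilon',1/h}(G)\subset\bar E_\epsilon(F)$.

Apply Lemma 3.1 with $(b,y)=(a,x)$. Here $\langle D,p\rangle$ is $\tau$ times the coefficient of $t^n$ in $p$, so
$$z_j-x_j=\frac\tau{a_jw(x_j)},\qquad c_j-a_j=-\frac\tau{w(\xi)}\sum_u\frac1{\xi-u},$$
where $u$ runs over the $2d-2$ zeros of $w$, with multiplicity.

All the points involved lie in an interval of length $L=2+2r$, and $(1+r)^n\le e^{1/3}<2$ by (3.1). Hence, for every $j$,
$$|z_j-x_j|\ge\frac\tau{ML^{n-1}}\ge\frac\tau{2^nM}.$$
For $j=d$, all zeros of $w$ lie to the left of $\xi$, so the sum has no cancellation and
$$|c_d-a_d|\ge\frac{(2d-2)\tau}{L^n}\ge\frac{(d-1)\tau}{2^n}.$$
Applying $\Psi^{-1}$ completes the proof. ∎

It remains to treat the varieties themselves. With $d_H$ denoting the Hausdorff distance, their worst case reconstruction error is
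$$\bar\rho_q(F,\epsilon)=\sup_{G'\in\bar E_\epsilon(F)}d_H\big(S_q(G)\cap\Pi,\ S_q(G')\cap\Pi\big).$$

**Theorem 5.3 (Prony varieties).** *For $0<\epsilon\le R(h')^n$ and $0\le q\le n$, we have $n\Delta_n\le\frac13$ and*
$$\frac{1-n\Delta_n}{d(1+nM)}\,\epsilon'h^{-q}\le\bar\rho_q(F,\epsilon)\le C\epsilon\,(h')^{-q}.$$

*Proof.* First, $n\Delta_n\le nCR\le nr\le\frac13$. For the upper bound, apply (4.1) to $H\in S_q(G)\cap\Pi$, and then exchange the roles of $G$ and $G'$.

For the lower bound take $G'=G_{\nu+\epsilon'h^{-q}e_q}$, which lies in $\bar E_\epsilon(F)$ by Theorem 4.1. Let $H=(b,y)\in S_q(G')\cap\Pi$ and $s=\|H-G\|$. Then $s\le\Delta_n$ by (3.3), and
$$\epsilon'h^{-q}=\sum_j\Big((b_j-a_j)y_j^q+a_j(y_j^q-x_j^q)\Big)\le d(1+nM)(1+s)^n\,s.$$
Since $(1+s)^{-n}\ge1-n\Delta_n$, the distance from the point $G\in S_q(G)\cap\Pi$ to $S_q(G')\cap\Pi$ is at least the stated lower bound. ∎

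## Appendix A. Comparison of the constants

Put $C_2=d(1+nM)$. In our notation, the constants of [1, Theorem 4.1 and Appendix B] are
$$C_4=C,\qquad C_3=\frac C{1+CC_2},\qquad R_0=\frac1{12\,C^2d(M+1)n^2},$$
where $R_0$ is the radius called $R$ there. Thus our upper bounds have exactly the original constant.

For the other comparisons put $k=d-1$. From $2/\eta\ge k$ and $k^k/k!\ge2^{k-1}$ we get
$$\Lambda\ge\frac{k^k}{k!}\binom k{\lfloor k/2\rfloor}\ge\frac{2^{n-2}}d\ge1.\tag{A.1}$$

*The range of $\epsilon$.* By (A.1), $C\ge\max(1,1/\eta,1/m)$. Hence
$$CR_0\le\frac1{12dC}\le\min(r,m/2)=CR,$$
so $R_0\le R$. The thresholds $C_6,C_7$ in [1, Theorem 6.2] are at most $R_0$. Each of our theorems therefore covers the whole original range.

*The lower bound for the varieties.* On the original range $\epsilon\le R_0(h')^n$,
$$n\Delta_n\le nCR_0\le\frac1{12\,CC_2}\le\frac1{1+CC_2}.$$
So the constant $(1-n\Delta_n)/C_2$ in Theorem 5.3 is at least $C_3$.

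*The lower bounds for the nodes and amplitudes.* The statement of [1, Theorem 6.2] asserts only that positive constants $K_3,K_4$ exist. With the explicit Vandermonde bound $\Lambda$, its proof gives
$$K_3=\frac{C_3}{2\Lambda d(d-1)M},\qquad K_4=\frac{C_3}{2\max(1,m^{-1})\Lambda d}.$$
We have $C_3\le1/d$, and $2\Lambda d^2\ge2^n$ by (A.1). Hence $K_3\le1/(2^nM)$ and $K_4\le2^{-n}$, and the constants in Theorem 5.2 are at least as large.
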